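# PARTIAL LEVEL SUMS OF QUASICONVEX FUNCTIONS AND OPTIMAL POLYCRYSTALS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effective Hamiltonians obtained by mixing rotated and reflected copies of a continuous coercive quasiconvex function $f$. A partial version of the level sum realizes Steiner symmetrization as a mixing operation. Together with an area inequality of Burago and Ivanov, this solves the isotropic problem in the plane: no isotropic mixture goes below the symmetric increasing rearrangement of $f$, and a sequence of measurable periodic mixtures converges to that rearrangement at all levels at once. For the crystal $[-M,M]\times[-1,1]$ of Kohn and Little we obtain the exact optimal isotropic strength $2\sqrt{M/\pi}$, and the limit of the whole rescaled G-closure as $M\to\infty$. In dimension $n\ge3$ we determine the optimal strength up to a factor depending on $n$, and exactly for ellipsoids.

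## 1. Introduction

The level sum $f\triangle g$ adds the strict lower level sets of two quasiconvex functions. Volle ([19]) showed that it becomes a pointwise sum under the conjugation $f^c(y,r)=\sup\{p\cdot y: f(p)<r\}$, and used it to solve explicitly a class of Hamilton-Jacobi equations coming from $L^\infty$ minimization. The Hamiltonians in that class do not depend on the space variable. When the Hamiltonian oscillates in space, an average of conjugates gives only a bound for the effective Hamiltonian. It is natural to ask which operation on quasiconvex functions gives the exact bound.

We answer this question for isotropic polycrystals in the plane. A polycrystal is a medium made of copies of one function $f$ in arbitrary orientations. Level by level, one is given a convex set $K$ and an orientation field $R(x)$, and one considers the set $K_R$ of the means of gradient fields satisfying $Du(x)\in R(x)K$. This set governs the homogenization of $L^\infty$ functionals ([3]) and of Hamilton-Jacobi equations ([6]). It is also the yield set in dielectric breakdown and antiplane plasticity ([9], [14]). The optimal isotropic strength $s(K)$ is the supremum of the radii of the centered balls contained in some $K_R$.

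For linear conduction in the plane, the corresponding problem is settled by Dykhne's formula ([7]). For the present problem the level sum bounds $s(K)$ by the perimeter of $K$ divided by $2\pi$ (the Taylor bound), which can have the wrong order of magnitude. For $K=[-M,M]\times[-1,1]$, Kohn and Little ([14]) proved that the isotropic strength is $O(\sqrt M)$. Goldsztein ([11]) constructed polycrystals of strength $\sqrt M-O(1)$ and obtained the upper bound $\frac4\pi\sqrt M$. To our knowledge this gap has not been closed, and no exact formula was available for general crystals. Scaling laws for some three-dimensional crystals are studied in [8].

Our main result (Theorem 4.3) concerns any continuous coercive quasiconvex function $f$ on $\mathbb R^2$, with reflections allowed. It says that the optimal isotropic effective Hamiltonian, reached as a limit of periodic polycrystals, is the symmetric increasing rearrangement of $f$. For a single planar convex body containing the origin in its interior, rotations suffice, and
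$$s(K)=\sqrt{|K|/\pi}$$
(Corollary 4.4). The same method gives the exact bound for several centrally symmetric planar crystals in prescribed proportions, provided they have a width in common (Corollary 4.5). For a centrally symmetric planar crystal we find all the discs in the G-closure (Theorem 5.2). For the rectangle we show that, as $M\to\infty$, symmetry and area are the only constraints left on the rescaled G-closure (Theorem 5.4). Finally, for the planar equations of [19] with positive Hamiltonian, we compute the least isotropic speed of a front (Theorem 6.1).

The construction rests on the following fact. Laminating $f$ with its mirror image produces a partial level sum, and this partial level sum is the Steiner symmetral of $f$. Hence polycrystals can round off all the level sets simultaneously without losing volume, in every dimension (Theorem 3.4).

In the plane, no polycrystal can gain area. For smooth Finsler metrics this is a theorem of Burago and Ivanov ([5]; see [13] for nonreversible metrics), which does not seem to have been applied to polycrystals. We give a different proof, by convex minimization, in the measurable and nonsymmetric form that we need (Proposition 4.2). We do not have this inequality for $n\ge3$. There we obtain $s(K)$ only up to a factor depending on $n$, except for ellipsoids (Corollary 3.5).

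## 2. Definitions and notation

Throughout, $n\ge2$, $B$ is the closed unit ball of $\mathbb R^n$, and $de$ is the uniform probability on the unit sphere $S$. Periodic means $\mathbb Z^n$-periodic, and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. For a nonempty compact convex set $K$ of volume $|K|$ we put
$$\sigma_K(y)=\max_{p\in K}p\cdot y,\qquad v(K)=\big(|K|/|B|\big)^{1/n},\qquad \ell(K)=\int_S\sigma_K(e)\,de .$$
Convergence of such sets refers to the Hausdorff distance. A *body* is a compact convex set with the origin in its interior. It is *symmetric* if $K=-K$. We write $\rho(K)$ for the largest $r$ such that $rB\subset K$.

Let $\mathcal Q_n$ be the class of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R$ that tend to $+\infty$ at infinity. For $f\in\mathcal Q_n$, the function $r\mapsto v(\{f\le r\})$ is right continuous, strictly increasing and unbounded on $[\min f,+\infty[$. The symmetric increasing rearrangement
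$$f^\sharp(p)=\min\{r\ge\min f:\ v(\{f\le r\})\ge|p|\}$$
is therefore continuous, and $\{f^\sharp\le r\}=v(\{f\le r\})B$ for $r\ge\min f$.

Let $G$ be $O(n)$ or $SO(n)$. Unless otherwise stated, $G=O(n)$. A *texture* is a measurable periodic map $R:\mathbb R^n\to G$. We define
$$f_R(p)=\inf_w\ \operatorname*{ess\,sup}_x f\big(R(x)^T(p+Dw(x))\big),\tag{2.1}$$
$$K_R=\{p:\ p+Dw(x)\in R(x)K\ \text{ a.e., for some } w\},\tag{2.2}$$
where $w$ runs over the periodic Lipschitz functions. Closed convex constraints on gradients pass to weak* limits. It follows that $K_R$ is compact and convex, and that
$$\{f_R\le r\}=\{f\le r\}_R.\tag{2.3}$$

If $K$ is a body, the choice $w=0$ shows that $\rho(K)B\subset K_R$, and we set
$$s(K)=\sup_R\rho(K_R).$$
By homogeneity one also has, for $\delta>0$,
$$(K+\delta B)_R\subset\big(1+\delta/\rho(K)\big)K_R.\tag{2.4}$$

Given $\nu\in S$ and $t\in\,]0,1[$, the *partial level sum* of $f,g\in\mathcal Q_n$ is
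$$(f\triangle_{\nu,t}g)(p)=\min\{f(q)\vee g(q'):\ tq+(1-t)q'=p,\ q-q'\in\mathbb R\nu\}.$$
Its lower level sets are obtained from those of $f$ and $g$ by the partial addition (compare [17], Section 3)
$$L\oplus_{\nu,t}L'=\{tq+(1-t)q':\ q\in L,\ q'\in L',\ q-q'\in\mathbb R\nu\},$$
which preserves compactness and convexity. Without the condition $q-q'\in\mathbb R\nu$ we would get the level sum of $f(\cdot/t)$ and $g(\cdot/(1-t))$, whose conjugate is $tf^c+(1-t)g^c$. With this condition only an inequality remains:
$$\sigma_{L\oplus_{\nu,t}L'}\le t\sigma_L+(1-t)\sigma_{L'}.\tag{2.5}$$
On the other hand, if $L$ and $L'$ have the same orthogonal projection on $\nu^\perp$, Fubini's theorem gives
$$|L\oplus_{\nu,t}L'|=t|L|+(1-t)|L'|.\tag{2.6}$$

## 3. Symmetrization by partial level sums

One texture has to serve for all levels and all mean gradients. We therefore work with tuples $\mathbf K=(K_1,\dots,K_m)$ of nonempty compact convex sets. Operations on tuples are performed componentwise.

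**Definition 3.1.** We say that $\mathbf K$ *carries* $\mathbf L$, and write $\mathbf L\preceq\mathbf K$, if for every $\delta>0$ there are a nonempty bounded open convex set $\Omega$ and a measurable map $R:\Omega\to G$ with the following property. For each $j$ and each $p\in L_j$, some Lipschitz function $w$ on $\mathbb R^n$ vanishes outside $\Omega$ and satisfies
$$p+Dw(x)\in R(x)K_j+\delta B\quad\text{a.e. in }\Omega.\tag{3.1}$$

Clearly $\mathbf K\preceq\mathbf K$, and the sets $L_j$ may be replaced by smaller ones. Averaging (3.1) over $\Omega$ shows that $L_j$ lies in every centered ball containing $K_j$.

Part c) of the next lemma uses a cell that is standard in convex integration (see [16], Section 4). What matters here is that its shape does not depend on $j$ or $p$.

**Lemma 3.2.** *a) If $\mathbf L\preceq\mathbf K$, the property in Definition 3.1 can be realized on any nonempty bounded open set. In particular, for every $\delta>0$ there is a texture $R$ such that $L_j\subset(K_j+\delta B)_R$ for all $j$.*

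*b) The tuples carried by $\mathbf K$ form a compact $G$-invariant family.*

*c) If $\mathbf K$ carries $\mathbf L$ and $\mathbf L'$, it carries $\mathbf L\oplus_{\nu,t}\mathbf L'$, provided the components of the latter are nonempty.*

*Proof.* a) By Vitali's theorem the given open set is, up to a null set, a countable disjoint union of sets $a_i+\lambda_i\Omega$ with $\lambda_i>0$. On each of them use $R((x-a_i)/\lambda_i)$ and $\lambda_iw((x-a_i)/\lambda_i)$. The sum of these functions has the Lipschitz constant of $w$. For the last assertion, take the unit cube and extend periodically.

b) The family is bounded. It is closed because a function $w$ that satisfies (3.1) for $p$ also satisfies it for $p'$, with $\delta+|p-p'|$ in place of $\delta$. Compactness follows from Blaschke's selection theorem. For $O\in G$, the data $O\Omega$, $OR(O^Tx)$ and $w(O^Tx)$ show that $O\mathbf L\preceq\mathbf K$.

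c) Write $x=x'+z\nu$ with $x'\perp\nu$. For $\eta>0$ set
$$\phi(x)=1+\min\big((1-t)z,\,-tz\big)-\eta|x'|,\qquad \Omega=\{\phi>0\}.\tag{3.2}$$
The hyperplane $z=0$ divides $\Omega$ into two cones $\Omega^-$ and $\Omega^+$ with a common base. Their volume fractions are $t$ and $1-t$. Using a), choose $R$ on $\Omega^-$ for $\mathbf L$ and on $\Omega^+$ for $\mathbf L'$, both with tolerance $\delta/2$.

Let $p=tq+(1-t)q'$, where $q\in L_j$, $q'\in L'_j$ and $q-q'=\lambda\nu$. The number $|\lambda|$ is bounded by a constant $\Lambda$ independent of $j$ and $p$. The vector $p+\lambda D\phi$ is within $\Lambda\eta$ of $q$ a.e. in $\Omega^-$, and within $\Lambda\eta$ of $q'$ a.e. in $\Omega^+$. Let $w^-$ and $w^+$ be the functions attached to $q$ on $\Omega^-$ and to $q'$ on $\Omega^+$. Then $w=\lambda\max(\phi,0)+w^-+w^+$ satisfies (3.1) as soon as $\Lambda\eta\le\delta/2$. □

For $G=O(n)$, the following is a form of the classical compactness argument for Steiner symmetrization ([18]). The second case dispenses with reflections.

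**Lemma 3.3.** *Assume that $G=O(n)$, or that $G=SO(2)$ and $m=1$. Let $\mathcal F$ be a nonempty compact $G$-invariant family of $m$-tuples. Suppose that $\mathbf L\oplus_{\nu,1/2}\mathbf L'\in\mathcal F$ whenever $\mathbf L,\mathbf L'\in\mathcal F$ have the same projections on $\nu^\perp$. Then $\mathcal F$ contains a tuple of centered balls.*

*Proof.* Let $\mathbf L$ minimize over $\mathcal F$ the continuous $G$-invariant function
$$\Phi(\mathbf L)=\sum_j\int_S\exp\big(\sigma_{L_j}(e)\big)\,de .$$
Suppose that $O\in G$ and that $\mathbf L$ and $O\mathbf L$ have the same projections on some $\nu^\perp$. By (2.5),
$$\Phi(\mathbf L\oplus_{\nu,1/2}O\mathbf L)\le\sum_j\int_S\exp\Big(\frac{\sigma_{L_j}+\sigma_{OL_j}}2\Big)de\le\Phi(\mathbf L).$$
Minimality and the strict convexity of the exponential then force $O\mathbf L=\mathbf L$.

If $G=O(n)$, this applies to the reflection in every hyperplane $\nu^\perp$. Each $L_j$ is thus a centered ball.

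Let $G=SO(2)$ and $\mathbf L=(L)$. The projection of $L$ on $\mathbb Re$ is $[-\sigma_L(-e),\sigma_L(e)]\,e$. The odd function $\sigma_L(e)-\sigma_L(-e)$ vanishes somewhere on $S$, so $L$ and $-L$ have a common projection. Since $-I\in SO(2)$, we get $L=-L$. For any rotation $O$, the function $\sigma_L-\sigma_{OL}$ has mean zero and therefore vanishes somewhere. By symmetry, $L$ and $OL$ have a common projection. Hence $OL=L$, and $L$ is a centered disc. □

**Theorem 3.4.** *Assume that $G=O(n)$, or that $G=SO(2)$ and $m=1$. Then $\mathbf K$ carries $(v(K_1)B,\dots,v(K_m)B)$. In particular, for every $\delta>0$ there is a texture $R$ such that*
$$v(K_j)B\subset(K_j+\delta B)_R\qquad(j=1,\dots,m).$$

*Proof.* Let $\mathcal F$ consist of the tuples $\mathbf L\preceq\mathbf K$ with $|L_j|=|K_j|$ for all $j$. It contains $\mathbf K$. It satisfies the other hypotheses of Lemma 3.3 by Lemma 3.2, by (2.6) and by the continuity of volume. □

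This is the lower bound in the next statement. The upper bound uses the determinant of an average of many fields, an idea found in [4] and [11].

**Corollary 3.5.** *For $G=O(n)$ and every body $K\subset\mathbb R^n$,*
$$v(K)\le s(K)\le\inf_{T\in SL(n)}\ell(TK)\le n\,v(K).$$
*If $K$ is an ellipsoid, then $s(K)=v(K)$.*

*Proof.* The first inequality follows from Theorem 3.4 and (2.4).

Let $rB\subset K_R$, and let $\sum_j\mu_j\delta_{e_j}$ be a finitely supported probability on $S$. Choose $u_j$ with $u_j-re_j\cdot x$ periodic and $Du_j\in RK$ a.e. Put $U=n\sum_j\mu_ju_je_j$. The determinant is a null Lagrangian, so
$$\int_{\mathbb T^n}\det DU\,dx=r^n\det\Big(n\sum_j\mu_je_je_j^T\Big).$$
Fix $T\in SL(n)$. At almost every point, $|\det DU|=|\det N|$, where $N=n\sum_j\mu_je_jq_j^T$ and $q_j=TR^TDu_j\in TK$. Take $O\in O(n)$ such that $ON$ is symmetric and nonnegative. Then
$$|\det N|^{1/n}\le\tfrac1n\operatorname{tr}(ON)\le\sum_j\mu_j\sigma_{TK}(Oe_j).$$
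Now let the probability converge weakly to $de$. The last sum tends to $\ell(TK)$ uniformly in $O$, and $n\sum_j\mu_je_je_j^T\to I$. Thus $r\le\ell(TK)$.

By John's theorem ([18]), $T$ can be chosen so that $TK$ contains a ball of some radius $a$ and lies in a ball of radius $na$. Since $\ell$ is translation invariant, $\ell(TK)\le na\le n\,v(K)$. For an ellipsoid, $TK$ can be taken to be a ball. □

**Remark 3.6.** For a centered box in $\mathbb R^3$ with half sides $a_1,a_2,a_3$, the ratio $s(K)/(a_1a_2a_3)^{1/3}$ lies between $(6/\pi)^{1/3}\approx1.24$ and $3/2$, whatever the aspect ratios. For $[-M,M]\times[-1,1]$, choosing $TK$ to be a square gives Goldsztein's bound $\frac4\pi\sqrt M$. We do not know whether $s(K)=v(K)$ for all bodies when $n\ge3$.

## 4. Exact bounds for planar polycrystals

From now on $n=2$. The dimension is used through a known property of elliptic equations (see [1]).

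**Lemma 4.1.** *Let $A$ be a smooth periodic field of symmetric positive definite $2\times2$ matrices. Let $u$ be a smooth solution of $\operatorname{div}(ADu)=0$ such that $u-\xi\cdot x$ is periodic, with $\xi\neq0$. Then $Du$ vanishes nowhere.*

*Proof.* The function $u$ is not constant. By the Hartman-Wintner theorem ([12]), the zeros of $Du$ are isolated and have strictly negative index. Since $Du$ is a vector field on $\mathbb T^2$, the indices add up to zero. □

The next proposition is the inequality of Burago and Ivanov ([5], [13]), stated for Lipschitz functions.

**Proposition 4.2.** *Let $u_1,\dots,u_N$ be Lipschitz functions on $\mathbb R^2$ such that each $u_j-p_j\cdot x$ is periodic. Then*
$$|\operatorname{co}\{p_1,\dots,p_N\}|\le\int_{\mathbb T^2}|\operatorname{co}\{Du_1(x),\dots,Du_N(x)\}|\,dx.\tag{4.1}$$
*In particular, $|K_R|\le|K|$ for every compact convex $K\subset\mathbb R^2$ and every texture $R$.*

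*Proof.* The last assertion follows from (4.1) by exhausting $K_R$ with polygons. By mollification and dominated convergence we may assume that the $u_j$ are smooth. Set $P=\operatorname{co}\{p_j\}$ and $C(x)=\operatorname{co}\{Du_j(x)\}$. We may assume that $P$ has interior points. Fix $\eta>0$.

We first construct a convex penalization of the constraint $q\in C(x)$. Let $\psi$ be smooth and convex, with $\psi=0$ on $]-\infty,0]$, $\psi'>0$ on $]0,+\infty[$ and $\psi'=1$ on $[1,+\infty[$. Given $x_0$, choose finitely many closed discs $z_i+\rho_iB$ that contain $C(x_0)$ in their interiors, and whose intersection lies in the open $\eta/2$-neighborhood of $C(x_0)$. The function
$$q\mapsto\sum_i\psi\big(|q-z_i|^2-\rho_i^2\big)$$
is convex with bounded Hessian. Outside that neighborhood its Hessian is uniformly positive definite. It vanishes on $C(x)$ for $x$ near $x_0$. A finite partition of unity in $x$ now gives a smooth function $W(x,q)\ge0$, periodic in $x$ and convex in $q$, and a constant $c>0$, such that
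$$W(x,q)=0\ \text{ if }q\in C(x),\qquad D_q^2W(x,q)\ge cI\ \text{ if }q\notin C(x)+\eta B.\tag{4.2}$$
Moreover $D^2_qW$ is bounded, and $D_xD_qW$ grows at most linearly in $q$.

For $\varepsilon>0$, let $F(x,q)=W(x,q)+\frac\varepsilon2|q|^2$ and
$$\bar F(p)=\min_{w\in H^1(\mathbb T^2)}\int_{\mathbb T^2}F(x,p+Dw)\,dx .$$
The function $\bar F$ is strictly convex. The minimizer $w_p$ with mean zero is unique, and it is smooth by elliptic regularity ([10]). By the implicit function theorem in Hölder spaces, it depends smoothly on $p$. Put
$$\Psi(x,p)=p+Dw_p(x),\qquad J=D_p\Psi,\qquad A=D_q^2F(x,\Psi).$$
We have
$$\operatorname{div}_xD_qF(x,\Psi)=0,\qquad D\bar F(p)=\int_{\mathbb T^2}D_qF(x,\Psi)\,dx.\tag{4.3}$$

Subtracting the equations for $p\ne p'$ shows that $(p-p')\cdot x+w_p-w_{p'}$ solves an equation of the type in Lemma 4.1. Hence $\Psi(x,\cdot)$ is injective for every $x$.

Differentiating (4.3) in $p$ shows that the columns of $AJ$ are divergence free and that $AJ$ has mean $D^2\bar F(p)$. For $\xi\ne0$, the field $J\xi$ is a gradient with mean $\xi$, so it vanishes nowhere by Lemma 4.1. Thus $\det J\ne0$ everywhere. In the plane, a rotation by $\pi/2$ turns divergence-free fields into gradients. The null Lagrangian property of the determinant therefore applies to both $J$ and $AJ$:
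$$\int_{\mathbb T^2}\det J\,dx=1,\qquad\int_{\mathbb T^2}\det A\,\det J\,dx=\det D^2\bar F(p).\tag{4.4}$$
In particular $\det J>0$.

Let $Q$ be a compact subset of the interior of $P$. By (4.4), $|Q|$ is the integral of $\det J$ over $\mathbb T^2\times Q$. We split this integral according to whether $\Psi(x,p)$ belongs to $C(x)+\eta B$. On the first part we use the change of variables $q=\Psi(x,p)$, which is injective. On the second part $\det A\ge c^2$ by (4.2), and we use (4.4). This gives
$$|Q|\le\int_{\mathbb T^2}|C(x)+\eta B|\,dx+c^{-2}\int_Q\det D^2\bar F\,dp .$$
The last integral equals $|D\bar F(Q)|$.

Testing the minimum with convex combinations of the $u_j$ gives
$$0\le\bar F\le\frac\varepsilon2\max_j\|Du_j\|_\infty^2\quad\text{on }P.$$
By convexity, $D\bar F\to0$ uniformly on $Q$ as $\varepsilon\to0$. The constant $c$ does not depend on $\varepsilon$. We obtain (4.1) by letting $\varepsilon\to0$, then $\eta\to0$, and finally exhausting the interior of $P$ by compact sets $Q$. □

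The construction of Section 3 matches this bound exactly.

**Theorem 4.3.** *Let $f\in\mathcal Q_2$ and $G=O(2)$.*

*a) For every texture $R$ and every $p\in\mathbb R^2$,*
$$\sup_{|q|=|p|}f_R(q)\ge f^\sharp(p).$$

*b) There are textures $R_k$ such that $f_{R_k}\to f^\sharp$ locally uniformly.*

*Consequently $f^\sharp$ is the least radial function among the locally uniform limits of functions $f_R$.*

*Proof.* a) Call $r$ the supremum. We have $r\ge\min f$. The convex set $\{f_R\le r\}$ contains $|p|B$. By (2.3) and Proposition 4.2, $|p|\le v(\{f\le r\})$, which means that $f^\sharp(p)\le r$.

b) Fix $\varepsilon>0$ and $m\ge2$. Put
$$r_j=\min f+j\varepsilon,\qquad K_j=\{f\le r_j\},\qquad v_j=v(K_j),$$
so that $0<v_1<v_2<\cdots$. For $\delta>0$, Theorem 3.4 gives a texture $R$ such that the convex sets $L_j=(K_j+\delta B)_R$ contain $v_jB$ for $1\le j\le m$.

By Proposition 4.2, $|L_j|\le|K_j+\delta B|$, and this bound tends to $|v_jB|$ as $\delta\to0$. The convex hull of $v_jB$ and a point outside $v_{j+1}B$ exceeds $v_jB$ in area by at least a fixed positive amount. Hence $L_j\subset v_{j+1}B$ for small $\delta$. Also $K_j+\delta B\subset K_{j+1}$ for small $\delta$, by the continuity of $f$. With (2.3) we get
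$$\{f^\sharp\le r_j\}\subset\{f_R\le r_{j+1}\},\qquad\{f_R\le r_j\}\subset\{f^\sharp\le r_{j+1}\}\qquad(1\le j\le m).$$
Both functions are at least $r_0$, and both are at most $r_m$ on $v_{m-1}B$. Therefore $|f_R-f^\sharp|\le2\varepsilon$ on $v_{m-1}B$. Since $\varepsilon$ is arbitrary and $v_{m-1}\to\infty$ as $m\to\infty$, b) follows. □

**Corollary 4.4.** *For every planar body $K$, with $G=O(2)$ or $G=SO(2)$,*
$$s(K)=\sqrt{|K|/\pi}.$$
*In particular, $s([-M,M]\times[-1,1])=2\sqrt{M/\pi}$.*

*Proof.* Combine Theorem 3.4, (2.4) and Proposition 4.2. □

Consider now several bodies $K_1,\dots,K_N$ and proportions $\theta_i>0$ with sum $1$. A *mixture* is a measurable periodic field of sets $R(x)K_{i(x)}$, where $R(x)\in SO(2)$ and $i(x)=i$ on a part of $\mathbb T^2$ of measure $\theta_i$. Its effective set is defined as in (2.2).

**Corollary 4.5.** *Let $K_1,\dots,K_N$ be symmetric planar bodies with a width in common, that is,*
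$$\max_i\min_S\sigma_{K_i}\le\min_i\max_S\sigma_{K_i}.$$
*The supremum of the radii of the centered discs contained in the effective set of a mixture with proportions $\theta_i$ is*
$$\Big(\frac1\pi\sum_i\theta_i|K_i|\Big)^{1/2}.$$

*Proof.* The upper bound follows from (4.1).

Extend Definition 3.1, with $m=1$, to fields $R(x)K_{i(x)}$ having prescribed proportions in $\Omega$. The constructions in Lemma 3.2 a) and b) preserve proportions. The one in c) averages them with weights $t$ and $1-t$.

Let $\mathcal F$ be the family of sets of area $\sum_i\theta_i|K_i|$ that are carried with proportions $\theta_i$. By hypothesis, the $K_i$ can be rotated so as to have the same projection on a line. Then $N-1$ partial additions and (2.6) show that $\mathcal F$ is nonempty. By Lemma 3.3 it contains a centered disc. The tolerance $\delta$ is removed as in (2.4). □

**Remark 4.6.** The upper bounds do not depend on periodicity. Inequality (4.1) says that the area of the convex hull of the rows of an $N\times2$ matrix is quasiconvex in the sense of Morrey. Its integral is therefore weak* lower semicontinuous on Lipschitz maps ([16]), and the area bound passes to the limit along any sequence of orientation fields on a bounded domain.

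## 5. The G-closure of a symmetric planar crystal

In this section $G=SO(2)$ and $K$ is a symmetric planar body. Its *G-closure* $\mathcal G(K)$ is the closure of the family of all sets $K_R$. Every $L\in\mathcal G(K)$ is symmetric and satisfies
$$\rho(K)B\subset L\subset\big(\max_S\sigma_K\big)B,\qquad|L|\le|K|.\tag{5.1}$$

So far we have mainly produced effective sets that contain a given set. Thin single crystals placed along lines allow us to cut off the excess.

**Lemma 5.1.** *If $L$ is symmetric, $L\preceq K$ and $\rho(K)B\subset L$, then $L\in\mathcal G(K)$.*

*Proof.* Fix $\delta>0$ and a finite set $Y$ of at least two pairwise nonparallel nonzero vectors of $\mathbb Z^2$. For $y\in Y$, the number $\sigma_L(y/|y|)$ lies between $\min_S\sigma_K$ and $\max_S\sigma_K$. Hence some rotation $O_y$ satisfies $\sigma_{O_yK}(y)=\sigma_L(y)$. By symmetry, $L$ and $O_yK$ have the same projection on $\mathbb Ry$.

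Take $\nu\perp y$. For $t$ close to $1$, every point of $L$ is within $\delta/2$ of $L\oplus_{\nu,t}O_yK$. Consider the cell (3.2), with orientations that carry $L$ on the triangle $\Omega^-$ and with the constant orientation $O_y$ on the triangle $\Omega^+$. By the proof of Lemma 3.2 c), this cell realizes (3.1) for all $p\in L$ once $\eta$ is small. The common base of the two triangles is parallel to $y$, and their base angles tend to $0$ with $\eta$.

The lines $\mathbb Z^2+\mathbb Ry$, $y\in Y$, divide one another into segments, which are finite in number modulo $\mathbb Z^2$. On each segment, taken as base, place a homothetic copy of the corresponding cell. For small $\eta$ these cells are disjoint. Fill the remaining region periodically with orientations that carry $L$, using Lemma 3.2 a). The resulting texture $R$ satisfies
$$L\subset(K+\delta B)_R\subset\big(1+\delta/\rho(K)\big)K_R.$$

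Conversely, let $p\in K_R$, and let $u=p\cdot x+w$ be as in (2.2). On a closed triangle of orientation $O_y$ we have $u(x')-u(x)\le\sigma_{O_yK}(x'-x)$. Adding these inequalities over the bases that make up $[0,y]$ gives $p\cdot y\le\sigma_L(y)$. By symmetry, $|p\cdot y|\le\sigma_L(y)$ for all $y\in Y$. Thus $K_R\to L$ when $\delta\to0$ and the directions of $Y$ become dense. □

**Theorem 5.2.** *For a symmetric planar body $K$, the disc $rB$ belongs to $\mathcal G(K)$ if and only if*
$$\rho(K)\le r\le\sqrt{|K|/\pi}.$$

*Proof.* The condition is necessary by (5.1). It is sufficient by Theorem 3.4 and Lemma 5.1. □

To reach anisotropic sets we use Mahler's device of sliding a vertex parallel to a diagonal ([15]).

**Lemma 5.3.** *Let $Z$ be a symmetric convex polygon with nonempty interior. There are finitely many centered parallelograms of area $|Z|$ such that $Z$ is contained in a set obtained from them by finitely many partial additions.*

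*Proof.* We argue by induction on the number $2k$ of vertices. There is nothing to prove for $k=2$. Let $k\ge3$, let $a,b,c$ be consecutive vertices, and let $Z'$ be the convex hull of the vertices other than $\pm b$. Put
$$b_\lambda=b+\lambda(c-a),\qquad Z_\lambda=\operatorname{co}\big(Z'\cup\{\pm b_\lambda\}\big).$$

Consider the values of $\lambda$ for which $b_\lambda$ satisfies the inequalities defining all the edges of $Z'$ other than $[a,c]$. They form an interval $[\lambda_-,\lambda_+]$ with $\lambda_-<0<\lambda_+$, which is bounded because of the two edges adjacent to $[a,c]$. On this interval, $Z_\lambda$ is the union of $Z'$ and two triangles of constant area. Hence $|Z_\lambda|=|Z|$.

For $\lambda=\lambda_\pm$, the point $b_\lambda$ lies on the prolongation of an edge of $Z'$, so $Z_\lambda$ has fewer than $2k$ vertices. Finally, take $\nu$ parallel to $c-a$ and $t$ such that $t\lambda_++(1-t)\lambda_-=0$. The convex set $Z_{\lambda_+}\oplus_{\nu,t}Z_{\lambda_-}$ contains $Z'$ and $\pm b$, and hence contains $Z$. □

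**Theorem 5.4.** *Let $K^M=[-M,M]\times[-1,1]$, with $M\ge1$.*

*a) Let $Z$ be a symmetric convex polygon with nonempty interior. Then $\sqrt M\,Z\in\mathcal G(K^M)$ for all sufficiently large $M$ if and only if $|Z|\le4$.*

*b) A nonempty compact convex set $L$ is a limit, as $M\to\infty$, of sets $M^{-1/2}(K^M)_{R_M}$ with suitable textures $R_M$ if and only if $L=-L$ and $|L|\le4$.*

*Proof.* In both statements the condition is necessary by (5.1).

Put $d=\sqrt{M^2+1}$. We claim that $K^M$ carries every parallelogram $\Pi(a,b)=\operatorname{co}\{\pm a,\pm b\}$ of area $4M$ with $|a|,|b|\le d$. This is essentially the two-well lamination of Ball and James ([2]).

If $|a|=|b|=d$, the parallelogram is a rectangle with the same area and diagonal as $K^M$, and hence a rotated copy of $K^M$. If $|a|<d$, the equation $|a+\lambda b|=d$ has roots $\lambda_-<0<\lambda_+$. The parallelograms $\Pi(a+\lambda_\pm b,b)$ have area $4M$, and a partial addition of them in the direction of $b$ contains $\Pi(a,b)$. Applying the same step to $b$ and using Lemma 3.2 c) proves the claim.

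Let $|Z|\le4$. Apply Lemma 5.3 to the dilate of $Z$ of area $4$, which contains $Z$. The parallelograms obtained lie in some disc $CB$. After multiplication by $\sqrt M$ they have area $4M$, and they lie in $dB$ if $M\ge C^2$. For such $M$ we have $\sqrt MZ\preceq K^M$. For large $M$ the set $\sqrt MZ$ also contains $B=\rho(K^M)B$, so Lemma 5.1 gives a).

Every set $L$ as in b) is a limit of polygons as in a). A diagonal argument completes the proof. □

## 6. Application to Hamilton-Jacobi equations

We return to the equation treated in [19],
$$u_t+H(Du,u)=0\quad\text{on }]0,+\infty[\,\times\mathbb R^2,\qquad u(0,\cdot)=g.$$
Here $H(p,r)$ is continuous, sublinear in $p$ and nondecreasing in $r$. We assume in addition that $H(p,r)>0$ for $p\neq0$. The front $\{u=r\}$ moves with speed $H(e,r)$ where its normal is $e$.

For a texture $R$ with values in $O(2)$, let $H_R(\cdot,r)$ be the effective Hamiltonian associated with $H(\cdot,r)$ by (2.1). Set
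$$c(r)=\Big(\int_S H(e,r)^{-2}\,de\Big)^{-1/2}.$$

**Theorem 6.1.** *Let $H$ be as above. For every texture $R$ and every $r\in\mathbb R$,*
$$\max_{e\in S}H_R(e,r)\ge c(r).$$
*There are textures $R_k$, independent of $r$, such that $H_{R_k}(p,r)\to c(r)|p|$ locally uniformly on $\mathbb R^2\times\mathbb R$.*

*Proof.* The function $H(\cdot,r)$ is the gauge of the body $K(r)=\{H(\cdot,r)\le1\}$. By (2.3), $H_R(\cdot,r)$ is the gauge of $K(r)_R$. Polar coordinates give $v(K(r))=1/c(r)$, so the inequality follows from Corollary 4.4.

Enumerate the rationals as $r_1,r_2,\dots$. By Theorem 3.4 and (2.4), there is a texture $R_k$ such that
$$(1-1/k)\,c(r_j)^{-1}B\subset K(r_j)_{R_k}\qquad(j\le k).$$
The convex set on the right has area at most $\pi c(r_j)^{-2}$. It therefore converges to $c(r_j)^{-1}B$ as $k\to\infty$. This proves convergence, uniformly in $p\in S$, for each rational $r$. Each $H_{R_k}$ is positively homogeneous in $p$ and nondecreasing in $r$, and $c$ is continuous. The convergence is thus locally uniform in $(p,r)$. □

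**Remark 6.2.** The slowest isotropic effective equation is therefore $u_t+c(u)|Du|=0$. For continuous quasiconvex $g$, the results of [19] (Proposition 4.11, Theorem 5.5 and Remark 5.6) give a viscosity solution of it as the level sum
$$u(t,\cdot)=h(\cdot/t)\,\triangle\,g,\qquad h(x)=\inf\{r:\ c(r)\ge|x|\}.$$
For example, $H=|p_1|+|p_2|$ gives $c=\sqrt{\pi/2}$. By Theorem 5.2, the isotropic speeds that polycrystals of this Hamiltonian can approach are exactly those in $[\sqrt{\pi/2},\sqrt2\,]$.

## References

[1] G. Alessandrini, V. Nesi: Univalent σ-harmonic mappings, *Arch. Ration. Mech. Anal.*, **158**, 2001, 155–171.

[2] J.M. Ball, R.D. James: Proposed experimental tests of a theory of fine microstructure and the two-well problem, *Phil. Trans. R. Soc. London A*, **338**, 1992, 389–450.

[3] A. Briani, A. Garroni, F. Prinari: Homogenization of $L^\infty$ functionals, *Math. Models Methods Appl. Sci.*, **14**, 2004, 1761–1784.

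[4] D. Burago, S. Ivanov: On asymptotic volume of tori, *Geom. Funct. Anal.*, **5**, 1995, 800–808.

[5] D. Burago, S. Ivanov: On asymptotic volume of Finsler tori, minimal surfaces in normed spaces, and symplectic filling volume, *Ann. of Math.*, **156**, 2002, 891–914.

[6] G. Contreras, R. Iturriaga, G.P. Paternain, M. Paternain: Lagrangian graphs, minimizing measures and Mañé's critical values, *Geom. Funct. Anal.*, **8**, 1998, 788–809.

[7] A.M. Dykhne: Conductivity of a two-dimensional two-phase system, *Soviet Phys. JETP*, **32**, 1971, 63–65.

[8] A. Garroni, R.V. Kohn: Some three-dimensional problems related to dielectric breakdown and polycrystal plasticity, *Proc. R. Soc. London A*, **459**, 2003, 2613–2625.

[9] A. Garroni, V. Nesi, M. Ponsiglione: Dielectric breakdown: optimal bounds, *Proc. R. Soc. London A*, **457**, 2001, 2317–2335.

[10] E. Giusti: *Direct Methods in the Calculus of Variations*, World Scientific, 2003.

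[11] G.H. Goldsztein: Rigid perfectly plastic two-dimensional polycrystals, *Proc. R. Soc. London A*, **457**, 2001, 2789–2798.

[12] P. Hartman, A. Wintner: On the local behavior of solutions of non-parabolic partial differential equations, *Amer. J. Math.*, **75**, 1953, 449–476.

[13] S. Ivanov: Filling minimality of Finslerian 2-discs, *Proc. Steklov Inst. Math.*, **273**, 2011, 176–190.

[14] R.V. Kohn, T.D. Little: Some model problems of polycrystal plasticity with deficient basic crystals, *SIAM J. Appl. Math.*, **59**, 1998, 172–197.

[15] K. Mahler: Ein Minimalproblem für konvexe Polygone, *Mathematica (Zutphen) B*, **7**, 1939, 118–127.

[16] S. Müller: Variational models for microstructure and phase transitions, *Lecture Notes in Math.*, **1713**, Springer, 1999, 85–210.

[17] R.T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

[18] R. Schneider: *Convex Bodies: the Brunn-Minkowski Theory*, second edition, Cambridge University Press, 2014.

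[19] M. Volle: Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.*, **3**, 1998, 329–343.
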